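\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\intr}{int}

\title{Set Invariance Using Lipschitz Feedback:\\ An Exponential Law for the Lost Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety requirements are usually enforced by Lipschitz state feedback, although discontinuous inputs can keep more initial states safe. This paper measures the difference. Consider a control affine system on $\R^n$ with Lipschitz constant $M$, a compact convex input set of diameter $D$, and any closed safe set. Suppose that each state of a compact set can be kept at distance $\eps$ from the unsafe region by a measurable input. We construct a static $L$-Lipschitz feedback that keeps these states safe up to a given time $T$, except for a set of volume at most $CL^{n+1}\exp(-2\eps e^{-MT}L/D)$. The constant in the exponent is optimal over this class of systems. An exponential lower bound holds whenever the safe trajectories from a convex body of initial states fork. For compact safe sets, the loss remains exponentially small on the infinite horizon if the states can be steered safely into a set with a strict control barrier function. We show that this is the case for smooth systems satisfying the Lie algebra rank condition, whenever some sampled, possibly discontinuous feedback keeps the states safe under small disturbances.
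\end{abstract}

\section{Introduction}

Vehicles and robots must respect several state constraints at once while using bounded inputs. Control barrier functions (CBFs) turn such requirements into pointwise inequalities on the input \cite{ames2017,glotfelter2017}. The standard invariance theorems ask for a Lipschitz feedback satisfying these inequalities. Optimization-based controllers need not have this regularity \cite{alyaseen,mestres}.

The authors in \cite{usevitch} responded by dropping continuity. Using Clarke tangent cones, they showed that a set is strongly invariant under all measurable inputs drawn from a suitable Lipschitz set-valued map. Their construction needs the barrier inequalities to be jointly and strictly feasible. In that situation a partition of unity also produces a Lipschitz safe feedback. This leaves open how much safety discontinuous inputs actually add.

They do add some. There are topological obstructions to continuous safe feedback and to CBFs \cite{sontag,kvalheim,desa}. If a vehicle passes an obstacle on the left from some states and on the right from others, then under continuous feedback it heads for the obstacle from some state in between. The same phenomenon is known as Buridan's principle \cite{lamport} and as metastability \cite{marino}. A bistable circuit built for the purpose resolves such a choice with exponentially small failure probability. A static feedback has no such device available. It acts only through the plant, which may be nonlinear and underactuated and may face many choices.

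The positive results closest to ours allow an exceptional set of initial states. The author in \cite{rifford} constructed feedbacks that are smooth on an open dense set and stabilize almost every state. The authors in \cite{kunisch} approximated optimal feedbacks by smooth ones, with error bounds on the cost. Density functions certify convergence and safety for almost every state, once a density has been found \cite{rantzer,prajna,moyalan}. Backup CBFs enlarge a known invariant set along prescribed controllers \cite{chen,ong}. To our knowledge, no earlier result gives the rate at which the volume lost by the best feedback decays with its Lipschitz constant.

The first contribution of this paper is such a rate. On a finite horizon, among states that measurable inputs can keep at a fixed distance from the unsafe region, an explicit static feedback with Lipschitz constant $L$ loses a volume that is exponentially small in $L$ (Theorem~\ref{thm:upper}). No controllability, transversality or regularity of the safe set is needed. The exponent involves neither the dimension nor the number of constraints. The decay is no faster than exponential when a fork is present (Theorem~\ref{thm:fork}), and the constant in our exponent is optimal in the worst case over systems (Theorem~\ref{thm:sharp}).

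The second contribution concerns invariance for all time in a compact safe set. The same exponent is achieved when the states can be steered with clearance into a set with a strict CBF (Theorem~\ref{thm:backup}). For smooth systems satisfying the Lie algebra rank condition, this set need not be given: any compact set that a sampled discontinuous feedback keeps robustly safe is kept safe forever by an $L$-Lipschitz feedback, up to volume $Ce^{-cL}$ (Theorem~\ref{thm:forever}).

Our feedback is a kernel average \cite{nadaraya} of open-loop safe inputs. Its analysis uses Rantzer's density inequality \cite{rantzer} and the observation in \cite{ceragioli} that controllers can be blended with densities as weights. The same linearity underlies occupation measure methods \cite{korda} and the regularization of the continuity equation \cite[Sec.~8.1]{ags}. What is new here is a choice of weights that controls both the gain and the lost volume with the optimal constant.

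\section{Notation}

The Euclidean norm and its operator norm are denoted $\nrm{\cdot}$, and $B(x,r)$ is the open ball. For $A\subset\R^n$ we write $\intr A$, $A^c$, $\vol(A)$ and $d_A$ for the interior, complement, Lebesgue measure and distance function. The indicator of $A$ is $\mathbf 1_A$. Derivatives of locally Lipschitz functions, and inequalities involving them, are understood almost everywhere. Smooth means $C^\infty$. The letters $c,C$ denote positive constants that do not depend on $L$ and may change between occurrences.

\section{Problem Formulation}

We study the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u)=f(x)+g(x)u,\qquad u\in\U\subset\R^m,
\end{equation}
on $\R^n$, with $f$ and $g$ locally Lipschitz. A \emph{trajectory} is a solution under a measurable input with values in $\U$.

\begin{assume}\label{as:main}
The set $\U$ is compact and convex, with diameter $D>0$. Each map $F(\cdot,u)$, $u\in\U$, is $M$-Lipschitz. The safe set $S\subsetneq\R^n$ is closed, and the set of initial states $X_0\subset S$ is compact.
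\end{assume}

This assumption is in force throughout. If $S$ is compact, as in \cite{usevitch}, a global constant $M$ is obtained by cutting off $f$ and $g$ outside a neighborhood of $S$. The set $S$ may be any finite combination of unions and intersections of closed constraint sets.

\begin{define}
Let $0<T\le\infty$. A Lipschitz feedback $k:\R^n\to\U$ \emph{loses} $x\in X_0$ if the solution of $\dot x=F(x,k(x))$ from $x$ lies outside $S$ at some finite time $t\le T$. The \emph{lost volume} $\Lambda_T(L)$ is the infimum, over all $L$-Lipschitz $k:\R^n\to\U$, of the volume of the states lost by $k$.
\end{define}

We compare such feedbacks with arbitrary measurable inputs.

\begin{define}
A trajectory $y$ has \emph{clearance} $\eps>0$ if $d_{S^c}(y(t))\ge\eps$ on its whole interval of definition. The set $X_0$ has clearance $\eps$ if each of its points starts a trajectory on $[0,\infty)$ with clearance $\eps$.
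\end{define}

Nothing is assumed about how these trajectories depend on the initial state. Our objective is to determine the decay of $\Lambda_T(L)$ as $L\to\infty$. For finite $T$, it will be governed by
\begin{equation}\label{eq:kappa}
\kappa=\frac{2\eps e^{-MT}}{D}.
\end{equation}

\section{Main Results}

\subsection{Safety on a Finite Horizon}

We begin with three lemmas. The first is Liouville's formula for Lipschitz data.

\begin{lemma}\label{lem:transport}
Let $G$ be a locally Lipschitz vector field with complete flow $\phi_t$, let $\rho:\R^n\to\R$ be locally Lipschitz, and let $A$ be a bounded Borel set. Then, for all $t\in\R$,
\[
\int_{\phi_t(A)}\rho-\int_A\rho=\int_0^t\!\int_{\phi_s(A)}\dv(\rho G)\,dx\,ds.
\]
\end{lemma}

\begin{proof}
For smooth data this is classical; see \cite{rantzer}. In general, cut off $G$ outside a large ball and take mollifications $G_j,\rho_j$. On bounded time intervals the flows $\phi^j$ are uniformly bi-Lipschitz and converge uniformly to $\phi$. Approximating $\mathbf 1_A$ in $L^1$ by continuous functions shows that $\mathbf 1_{\phi^j_s(A)}\to\mathbf 1_{\phi_s(A)}$ in $L^1$. Also, $\dv(\rho_jG_j)\to\dv(\rho G)$ almost everywhere and locally boundedly. The formula therefore passes to the limit.
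\end{proof}

The second lemma bounds the gain of a weighted average of inputs.

\begin{lemma}\label{lem:gain}
Let $\alpha$ range over a $\sigma$-finite measure space of positive measure, and let $u_\alpha\in\U$ be measurable in $\alpha$. Let $W_\alpha(x)>0$ be integrable in $\alpha$, with each $\log W_\alpha$ being $\lambda$-Lipschitz in $x$. Then
\[
k(x)=\frac{\int u_\alpha W_\alpha(x)\,d\alpha}{\int W_\alpha(x)\,d\alpha}
\]
takes values in $\U$ and is $(D\lambda/2)$-Lipschitz.
\end{lemma}

\begin{proof}
The first claim follows from convexity. Let $a\in\R^m$ and $e\in\R^n$ be unit vectors. The function $s\mapsto a\cdot k(x+se)$ is locally Lipschitz. For almost every $s$, its derivative is the covariance of $a\cdot u_\alpha$ and $\partial_s\log W_\alpha(x+se)$ under the probability measure proportional to $W_\alpha(x+se)\,d\alpha$. These variables lie in intervals of lengths $D$ and $2\lambda$, so their standard deviations are at most $D/2$ and $\lambda$. The Cauchy--Schwarz inequality completes the proof.
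\end{proof}

The third lemma attaches a density to a single trajectory.

\begin{lemma}\label{lem:kernel}
Let $y$ be a trajectory on $[0,\tau]$ with input $u$. For $\lambda>0$ and $a\in\R$, set
\begin{equation}\label{eq:W}
W(t,x)=\exp\big(at-\lambda e^{-Mt}\nrm{x-y(t)}\big).
\end{equation}
Then
\begin{multline*}
\dv\int_0^\tau W(t,x)F(x,u(t))\,dt\\
\ge W(0,x)-W(\tau,x)+(a-nM)\int_0^\tau W(t,x)\,dt.
\end{multline*}
If $a<0$, this also holds for $\tau=\infty$, with $W(\infty,x)=0$.
\end{lemma}

\begin{proof}
Write $F=F(x,u(t))$ and $e=(x-y)/\nrm{x-y}$. Almost everywhere,
\begin{multline*}
\frac{\partial_tW+\nabla W\cdot F}{W}\\
=a+\lambda e^{-Mt}\big[M\nrm{x-y}-e\cdot(F-F(y,u))\big]\ge a.
\end{multline*}
Since $\dv F\ge-nM$, we get $\dv(WF)\ge-\partial_tW+(a-nM)W$. Now integrate in $t$. The divergence commutes with the integral because $\nrm{D_x(WF)}\le(\lambda\nrm F+M)e^{at}$.
\end{proof}

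We can now prove the first main result.

\begin{theorem}\label{thm:upper}
Suppose $X_0$ has clearance $\eps$, and let $T<\infty$. Then
\begin{equation}\label{eq:upper}
\Lambda_T(L)\le CL^{n+1}e^{-\kappa L}\qquad\forall L\ge1,
\end{equation}
where $C$ depends only on $f,g,\U,X_0$ and $T$.
\end{theorem}

\begin{proof}
Let $B_0$ be a closed ball containing every state reachable from $X_0$ within time $T$, and let $v>0$ bound $\nrm F$ on $B_0\times\U$. Set
\[
\lambda=2L/D,\qquad \theta=\lambda\eps e^{-MT}=\kappa L,\qquad\gamma=M\theta.
\]
If $\lambda\eps\le v$, then $\theta\le v$ and \eqref{eq:upper} holds for any $C\ge e^v\vol(X_0)$. We therefore assume $\lambda\eps>v$.

Choose $x_1,\dots,x_N\in X_0$, with $N\le CL^n$, so that every point of $X_0$ is within $1/\lambda$ of one of them. Let $y_i$ be a trajectory from $x_i$ on $[0,\infty)$ with clearance $\eps$ and input $u_i$. Define $W_i$ by \eqref{eq:W} with $a=-\gamma-1$, and set
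\begin{equation}\label{eq:k}
\begin{aligned}
\rho(x)&=\sum_i\int_0^\infty W_i(t,x)\,dt,\\
k(x)&=\frac1{\rho(x)}\sum_i\int_0^\infty u_i(t)W_i(t,x)\,dt.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:gain}, $k$ is $L$-Lipschitz with values in $\U$. The field $G(x)=F(x,k(x))$ has linear growth, so its flow $\phi_t$ is complete. Because $F$ is affine in $u$, we have $\rho G=\sum_i\int W_iF(\cdot,u_i)\,dt$. Moreover, $\sum_iW_i(0,\cdot)\ge e^{-1}$ on $X_0$. Lemma~\ref{lem:kernel} thus gives
\begin{equation}\label{eq:div}
\dv(\rho G)\ge e^{-1}\mathbf 1_{X_0}-\beta\rho,\qquad\beta=\gamma+1+nM.
\end{equation}

Next we bound $\rho$ on $A=\{x\in B_0:d_{S^c}(x)\le v/\lambda\}$. For $x\in A$ and all $t\ge0$, we have $\nrm{x-y_i(t)}\ge\eps-v/\lambda$. Using $e^s\ge1+s$,
\begin{align*}
\gamma t+\lambda e^{-Mt}\nrm{x-y_i(t)}&\ge\gamma t+\theta e^{M(T-t)}-v\\
&\ge\theta+\gamma T-v.
\end{align*}
Hence $\rho\le Ne^{v-\theta-\gamma T}$ on $A$.

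Let $p(t)=\int_{\phi_{-t}(A)}\rho\ge0$. By Lemma~\ref{lem:transport} and \eqref{eq:div},
\[
\dot p(t)\le\beta p(t)-e^{-1}\vol\big(X_0\cap\phi_{-t}(A)\big).
\]
Multiplying by $e^{-\beta t}$ and integrating yields
\begin{equation}\label{eq:occ}
\int_0^T\vol\big(X_0\cap\phi_{-t}(A)\big)\,dt\le e^{1+\beta T}p(0)\le CNe^{-\theta},
\end{equation}
where the factors $e^{\gamma T}$ and $e^{-\gamma T}$ have cancelled.

Finally, suppose $x\in X_0$ and $\phi_t(x)\notin S$ for some $t\le T$. Then $t\ge\eps/v>1/\lambda$, and $\phi_s(x)\in A$ for all $s\in[t-1/\lambda,t]$. By Fubini's theorem, the left side of \eqref{eq:occ} is at least $1/\lambda$ times the volume lost by $k$. This proves \eqref{eq:upper}.
\end{proof}

A set $R$ is \emph{controlled invariant} if each of its points starts a trajectory that stays in $R$ forever. Such a set may have corners at which no admissible velocity lies in the Clarke tangent cone, so that the approach of \cite{usevitch} does not apply. Theorem~\ref{thm:upper} still gives the following.

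\begin{corr}
Let $R$ be compact and controlled invariant, and let $T<\infty$. There is a $C$ such that, for all $\eps>0$ and $L\ge1$, some $L$-Lipschitz feedback keeps every state of $R$ within distance $\eps$ of $R$ on $[0,T]$, except for a set of volume at most $CL^{n+1}e^{-\kappa L}$.
\end{corr}

\begin{proof}
Use \eqref{eq:k} with $X_0=R$ and $S=\{d_R\le\eps\}$.
\end{proof}

\subsection{Optimality of the Rate}

We first describe a forced choice in purely open-loop terms. Trajectories on $[0,T]$ are given the uniform metric.

\begin{define}
Distinct states $x^-,x^+\in X_0$ form a \emph{fork} on $[0,T]$ if no connected set of trajectories $[0,T]\to S$ starting in $X_0$ contains both a trajectory from $x^-$ and a trajectory from $x^+$.
\end{define}

\begin{theorem}\label{thm:fork}
Let $X_0$ be convex with nonempty interior, and suppose it contains a fork on $[0,T]$, $T<\infty$. Let $b$ bound $\nrm g$ on the states reachable from $X_0$ within time $T$. Then
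\[
\Lambda_\infty(L)\ge\Lambda_T(L)\ge ce^{-bTL}\qquad\forall L\ge0.
\]
\end{theorem}

\begin{proof}
The set $\mathcal X$ of all trajectories on $[0,T]$ starting in $X_0$ is compact, since $\U$ is compact and convex. We claim that there is a $\delta>0$ with the following property. If a compact connected subset of $\mathcal X$ contains trajectories starting in $B(x^-,\delta)$ and in $B(x^+,\delta)$, then it contains a $y$ with $\max_td_S(y(t))>\delta$. Otherwise, take counterexamples for a sequence $\delta\to0$. A subsequence converges in the Hausdorff metric to a connected set of trajectories in $S$, containing trajectories from both $x^-$ and $x^+$. This contradicts the definition of a fork.

By convexity, $X_0$ contains a solid cylinder made of parallel segments of a common length $\ell>0$, each joining $B(x^-,\delta)$ to $B(x^+,\delta)$. Fix an $L$-Lipschitz feedback. By Gronwall's inequality, the map from $X_0$ to closed-loop trajectories is $e^{(M+bL)T}$-Lipschitz. By the claim, each segment contains a state whose trajectory gets farther than $\delta$ from $S$. The segment therefore contains lost states of total length at least $\min(\ell,\delta)e^{-(M+bL)T}$. Integrating over the cross section of the cylinder gives the result.
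\end{proof}

When Theorems~\ref{thm:upper} and \ref{thm:fork} both apply, every limit point of $-L^{-1}\log\Lambda_T(L)$ as $L\to\infty$ lies in $[\kappa,bT]$. The next result shows that $\kappa$ cannot be replaced by any larger function of $\eps,M,T$ and $D$.

\begin{theorem}\label{thm:sharp}
Let $\eps,M,T,D>0$ and $\kappa'>\kappa$. There are a smooth planar single-input system, a set $S$, and a rectangle $X_0$ with clearance $\eps$, satisfying Assumption~\ref{as:main}, such that $\Lambda_T(L)\ge ce^{-\kappa'L}$ for all $L\ge0$.
\end{theorem}

\begin{proof}
Choose $\mu\in(0,M)$, $\tau\in(0,T/3)$ and $r>0$ so that
\[
q=\frac{2(\eps+r)}{D}\,e^{-\mu(T-3\tau)}<\kappa'.
\]
Let $\omega\ge0$ be smooth and supported in $[0,\tau]$, with $\int\omega=q$. Consider
\begin{equation}\label{eq:example}
\dot x_1=v,\quad\dot x_2=\mu x_2+\omega(x_1/v)u,\quad|u|\le D/2.
\end{equation}
Take $v$ so large that the Lipschitz constant is at most $M$ and $v\tau\ge\eps+r$. We use $s=x_1/v$ as a clock. Let $S^c$ be the open disc of radius $r$ centered at $(v(T-\tau),0)$. Let $X_0=[-v\tau,0]\times[-w,w]$, where $w=r+Dq/2$.

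From a state with $x_2\ge0$, apply $u=D/2$. While $s\le T-2\tau$, the horizontal distance to the center of the disc is at least $v\tau\ge\eps+r$. Afterwards, $x_2\ge(Dq/2)e^{\mu(T-3\tau)}=\eps+r$. States with $x_2\le0$ are symmetric, so $X_0$ has clearance $\eps$.

Now fix an $L$-Lipschitz feedback and an initial value of $x_1$. The clock reaches $T-\tau$ at a time at most $T$. By Gronwall's inequality, the value of $x_2$ at that time is an $e^{\mu T+qL}$-Lipschitz function of $x_2(0)$. It is at least $r$ when $x_2(0)=w$, and at most $-r$ when $x_2(0)=-w$. The preimage of $(-r,r)$ in $[-w,w]$ thus has measure at least $2re^{-\mu T-qL}$, and all these states are lost. Integrating over $x_1$ completes the proof.
\end{proof}

\begin{remark}
Both proofs apply without change to time-varying feedbacks that are measurable in $t$ and $L$-Lipschitz in $x$. Access to a clock therefore does not improve the worst-case exponent of the static feedback \eqref{eq:k}.
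\end{remark}

\subsection{Invariance for All Time}

Clearance alone is not enough when $T=\infty$.

\begin{Example}
Consider \eqref{eq:example} with $S=\{|x_2|\le1\}$ and $X_0=[-v\tau,0]\times[-w,w]$, where now $w>0$ is small. From each initial state, a small constant input brings $x_2$ to zero at $s=\tau$. Hence $X_0$ has clearance $1/2$. Conversely, safety for all time requires $x_2=0$ at $s=\tau$. The flow of a Lipschitz feedback is injective, so it achieves this for at most one initial $x_2$ for each initial $x_1$. Thus $\Lambda_\infty(L)=\vol(X_0)$ for all $L$.
\end{Example}

What is missing here is a region in which trajectories can be trapped. Strict CBFs in the sense of \cite{usevitch} supply one. In the next theorem, $T$ is the time needed to reach that region.

\begin{theorem}\label{thm:backup}
Let $S$ be compact, $\eps>0$ and $T<\infty$. Let $h\in C^1(\R^n)$ satisfy $\nrm{\nabla h}\le1$, $\{h\le\eps\}\subset S$, and
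\begin{equation}\label{eq:strict}
\min_{u\in\U}\nabla h(x)\cdot F(x,u)<0\quad\text{whenever }|h(x)|\le\eps.
\end{equation}
Suppose each point of $X_0$ starts a trajectory with clearance $\eps$ and duration at most $T$ that ends in $\{h\le-2\eps\}$. Then
\[
\Lambda_\infty(L)\le CL^{n+1}e^{-\kappa L}\qquad\forall L\ge1.
\]
\end{theorem}

\begin{proof}
It suffices to treat large $L$. By \eqref{eq:strict} and a partition of unity, there is an $L_0$-Lipschitz $k_0:\R^n\to\U$ such that $G_0=F(\cdot,k_0)$ satisfies $\nabla h\cdot G_0\le-c$ on the compact set $\{|h|\le\eps\}$. Set $\lambda=2(L-L_0)/D$ and $\theta=\lambda\eps e^{-MT}=\kappa(L-L_0)$.

Choose $x_1,\dots,x_N$ as in Theorem~\ref{thm:upper}. Let $y_i$ be the trajectories given by the hypothesis, with inputs $u_i$ and durations $\tau_i\le T$. Define $W_i$ by \eqref{eq:W} with $a=nM$, and set
\begin{align*}
\rho&=e^{-\lambda h}+\sum_i\int_0^{\tau_i}W_i\,dt,\\
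k&=\frac1\rho\Big(e^{-\lambda h}k_0+\sum_i\int_0^{\tau_i}u_iW_i\,dt\Big).
\end{align*}
With the value of $k_0$ frozen, Lemma~\ref{lem:gain} applies. The variation of $k_0$ adds at most $L_0$ to the Lipschitz constant. Hence $k:\R^n\to\U$ is $L$-Lipschitz. Let $G=F(\cdot,k)$.

On $\{h=-\eps\}$ we have $\nrm{k-k_0}\le CNe^{-\lambda\eps}$, so $\nabla h\cdot G<0$ there for large $L$. Consequently $P=\{h\le-\eps\}$ is forward invariant. Note also that $d_{S^c}\ge2\eps$ on $P$.

We now estimate $\dv(\rho G)$ on $S\setminus P$. The term
\[
\dv(e^{-\lambda h}G_0)=e^{-\lambda h}(\dv G_0-\lambda\nabla h\cdot G_0)
\]
is nonnegative where $|h|\le\eps$, for large $L$. Where $h\ge\eps$, it is at least $-C\lambda e^{-\theta}$. For $x\notin P$ we have $\nrm{x-y_i(\tau_i)}\ge\eps$, so $W_i(\tau_i,x)\le Ce^{-\theta}$. By Lemma~\ref{lem:kernel},
\[
\dv(\rho G)\ge e^{-1}\mathbf 1_{X_0}-CL^ne^{-\theta}\quad\text{on }S\setminus P.
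\]

Let $\chi=\min(1,\lambda d_{S^c})$. For large $L$, $\chi=1$ near $X_0\cup P$. Where $d_{S^c}(x)\le1/\lambda$, both $h(x)$ and $\nrm{x-y_i(t)}$ are at least $\eps-1/\lambda$, so $\rho(x)\le CNe^{-\theta}$. Elsewhere $\nabla\chi=0$. Since $\nrm{\nabla\chi}\le\lambda$, we obtain
\begin{equation}\label{eq:div2}
\dv(\rho\chi G)\ge e^{-1}\mathbf 1_{X_0}-CL^{n+1}e^{-\theta}\quad\text{on }S\setminus P.
\end{equation}

The field $\chi G$ is Lipschitz and vanishes outside $\intr S$, so its flow preserves $\intr S$. Let $E$ be the Borel set of points of $\intr S$ whose forward orbit under this flow never meets $P$. Because $P$ is forward invariant, the flow maps $E$ onto itself. Lemma~\ref{lem:transport} gives $\int_E\dv(\rho\chi G)=0$, and then \eqref{eq:div2} gives
\[
\vol(X_0\cap E)\le CL^{n+1}e^{-\theta}.
\]
Inside $\intr S$, orbits of $\chi G$ are reparametrized orbits of $G$. Under $k$, every state of $X_0\setminus E$ therefore reaches $P$ without leaving $S$, and then remains in $P$.
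\end{proof}

We finally remove the need to know $h$. The benchmark is now an arbitrary feedback, implemented by sample and hold as in \cite{clss}.

\begin{define}\label{def:robust}
The set $X_0$ is \emph{robustly safe} if there are a map $\pi:\R^n\to\U$, numbers $\tau,\delta>0$, and a compact set $Q\subset\intr S$ with the following property. For every measurable $d$ with $\nrm{d(t)}\le\delta$, every solution of
\[
\dot x(t)=F\big(x(t),\pi(x(j\tau))\big)+d(t),\quad t\in[j\tau,(j+1)\tau),
\]
$j=0,1,\dots$, with $x(0)\in X_0$ stays in $Q$.
\end{define}

No regularity is asked of $\pi$.

\begin{assume}\label{as:larc}
The set $S$ is compact, $\intr\U\ne\emptyset$, and $f,g$ are smooth. The Lie algebra generated by $f$ and the columns of $g$ has rank $n$ at every point of $\intr S$.
\end{assume}

\begin{prop}\label{prop:trap}
Under Assumption~\ref{as:larc}, if $X_0$ is robustly safe, then the hypotheses of Theorem~\ref{thm:backup} hold for some $h$, $\eps$ and $T$.
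\end{prop}

The proof is given in the Appendix. It leads to the last main result.

\begin{theorem}\label{thm:forever}
Under Assumption~\ref{as:larc}, if $X_0$ is robustly safe, then $\Lambda_\infty(L)\le Ce^{-cL}$ for all $L\ge1$. If in addition $X_0$ is convex with nonempty interior and contains a fork on some bounded interval, then $-\log\Lambda_\infty(L)$ lies between two positive multiples of $L$ for all large $L$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:trap} with Theorems~\ref{thm:backup} and \ref{thm:fork}.
\end{proof}

\begin{Example}
In polar coordinates $(r,\varphi)$, let $\dot\varphi=1$ and $\dot r=u\in[-1,1]$ near the annulus $1\le r\le11$. Let $S$ be this annulus with the obstacle $\{|r-6|<1/2,\ 1<\varphi<2\}$ removed. Let $X_0$ be the Cartesian rectangle $[2,10]\times[-1/2,0]$. Assumption~\ref{as:larc} holds. Steering at full speed toward $r=3$ when $r<6$, and toward $r=9$ otherwise, shows that $X_0$ is robustly safe. At time $3/2$, every safe trajectory from $X_0$ has $r\le5.5$ or $r\ge6.5$. Only the first case is possible from $(2,0)$, and only the second from $(10,0)$. These states form a fork, so both bounds of Theorem~\ref{thm:forever} apply.
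\end{Example}

\section{Conclusion}

We quantified the safety that is given up by requiring Lipschitz feedback. For initial states with clearance, the volume lost on a finite horizon is exponentially small in the gain, and a kernel average of open-loop inputs attains the optimal worst-case exponent. In compact safe sets, exponential decay persists for all time given a safely reachable strict CBF set, or given robust safety and the rank condition. These bounds concern the undisturbed closed loop, and the construction uses on the order of $L^n$ trajectories. The exact exponent of an individual system remains open, as does the need for the rank condition in Theorem~\ref{thm:forever}.

\section{Appendix}

Throughout, Assumption~\ref{as:larc} holds and $\Omega=\intr S$. A \emph{chain} is a trajectory made of finitely many \emph{arcs}, each with a constant input. We write $x\to z$ if a chain in $\Omega$ leads from $x$ to $z$. A chain is \emph{full} if it has $n$ arcs of positive duration and the derivative of its endpoint with respect to the durations has rank $n$.

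We use Krener's theorem \cite{krener} in the form given by its proof; see \cite[Ch.~8]{agrachev}. If $\U_0\subset\U$ has nonempty interior, then every neighborhood of a point $x\in\Omega$ contains a full chain from $x$ with inputs in $\U_0$. In particular, the endpoints of such chains cover a nonempty open set. The same holds in reversed time.

The first lemma finds an open set of mutual reachability, that is, an open subset of a control set in the sense of \cite{colonius}.

\begin{lemma}\label{lem:loop}
If $X_0$ is robustly safe, then for each $x\in X_0$ there is a nonempty open $O\subset\Omega$ such that $x\to z$ and $z\to z'$ for all $z,z'\in O$.
\end{lemma}

\begin{proof}
Let $R\subset Q$ be the set of all states $x(j\tau)$, $j\ge0$, of the solutions in Definition~\ref{def:robust}. For $z\in R$, let $y$ be the undisturbed arc from $z$ on $[0,\tau]$ with input $\pi(z)$. If $\nrm e\le\sigma=\delta/(M+1/\tau)$, then $y(t)+te/\tau$ solves the disturbed equation with $\nrm d\le\delta$. Hence $B(y(\tau),\sigma)\subset R$.

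By Krener's theorem, the inverse function theorem with parameters, and compactness, there is an $\eta>0$ with the following property. From each $p\in Q$, chains in $\Omega$ reach every point of some ball of radius $\eta$ inside $B(p,\sigma)$. We may therefore construct $x_0=x,x_1,\ldots$ in $R$ such that $x_j\to z$ for all $z\in B(x_{j+1},\eta)$.

Since $Q$ is compact, $x_i\in B(x_j,\eta)$ for some $i<j$. All points of this ball are reachable from $x_i$. By Krener's theorem in reversed time, the ball contains a nonempty open set $O$ whose points can all be steered to $x_i$. This set has the required properties.
\end{proof}

The second lemma finds a stabilizable orbit through such a set. The orbit must be embedded, because the feedback is to be static.

\begin{lemma}\label{lem:orbit}
Let $O\subset\Omega$ be nonempty and open, with $z\to z'$ for all $z,z'\in O$. There is a set $\Gamma\subset\Omega$ meeting $O$, which is a point if $n=1$ and a periodic trajectory if $n\ge2$, with the following property. On a neighborhood of $\Gamma$ there is a smooth $V\ge0$, vanishing exactly on $\Gamma$, such that $\min_{u\in\U}\nabla V\cdot F(\cdot,u)<0$ off $\Gamma$.
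\end{lemma}

\begin{proof}
If $n=1$, chains cross each $z\in O$ in both directions, so $F(z,\cdot)$ takes both signs. Take $\Gamma=\{p\}\subset O$ and $V=(x-p)^2$. From now on, let $n\ge2$.

\emph{Step 1: A full chain and a way back.}
By the rank condition, $F\ne0$ somewhere on $O\times\intr\U$. After shrinking $O$ and rotating the coordinates $x=(x_1,\bar x)$, the first component $F_1$ is positive on $O\times\U_0$ for a closed ball $\U_0\subset\intr\U$. Call a chain \emph{rising} if it lies in $O$ and has inputs in $\U_0$.

Apply Krener's theorem forward from a point $a\in O$, and then backward from a point $b$ of the open set reached. This gives a nonempty open $O'\subset O$ whose points can be reached from $a$, and can reach $b$, by rising chains. Fix a chain in $\Omega$ from $b$ to $a$. Its image is compact with empty interior, so it misses some ball $B(p,2r)\subset O'$.

Take a rising full chain in $B(p,r)$ from $p$ to a point $q$, and let
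\[
Z=\{x:p_1\le x_1\le q_1,\ \nrm{\bar x-\bar p}\le r\}\subset B(p,2r).
\]
By the implicit function theorem, the bottom face of $Z$ contains a relatively open disc $\Delta$ around $p$, each point of which is joined to $q$ by a rising full chain in $Z$.

A \emph{return} is a chain in $\Omega$ from $q$ to $\Delta$ that meets $Z$ only at its initial and final times and arrives with $F_1>0$. One exists: rise from $q$ to $b$, follow the fixed chain to $a$, and rise to $p$.

\emph{Step 2: A simple loop without reversals.}
Consider returns with the least possible number of arcs. In any such return, no arc is constant or closed, and nonadjacent arcs are disjoint, since otherwise an arc could be removed. Deleting full periods, we may take each arc to be injective.

We now treat the junctions in order. Suppose an arc of the field $X$ is followed by an arc of the field $Y$. Move the junction to the first point of the $X$-arc that lies on the $Y$-arc. Neither arc disappears, by minimality, and the two now meet only at the junction.

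Suppose there is a \emph{reversal} there, meaning that $X$ is a negative multiple of $Y$. Choose local coordinates $(s,z)\in\R\times\R^{n-1}$, centered at the junction, in which $Y=\partial/\partial s$. Write the end of the $X$-arc as $(s(t),z(t))$, $-t_0\le t\le0$. For small $t_0$ we have $\dot s<0$. The $Y$-arc runs along the positive $s$-axis, so $z(t)\ne0$ for $t<0$.

By Sard's theorem, $\nrm{z(t)}^2$ has arbitrarily small positive regular values. Take one, let $t'$ be the first time it is attained, and switch to $Y$ at time $t'$. Since $\dot z(t')\ne0$, the new junction is not a reversal. Near it, the new $Y$-arc lies on the line $z=z(t')$, which the $X$-arc does not meet during $[-t_0,t')$.

As the regular value tends to zero, $t'\to0$. Keep the later durations, adjusting the last one so that the chain ends in $\Delta$; this is possible because the arrival is transversal. For a small regular value, compactness shows that we again have a return with injective arcs, and that the two arcs in question meet only at their junction. Earlier junctions are unaffected.

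After all junctions are treated, close the return by a rising full chain in $Z$. The resulting loop is simple. It has no reversals within the full chain or at its ends. Indeed, that chain has $F_1>0$, while the return arrives with $F_1>0$ and leaves the top face of $Z$ with $F_1\ge0$.

\emph{Step 3: Smoothing.}
Base the loop at a point $o$ inside an arc of the return. Let the $n$ durations of the full chain vary, and mollify the resulting periodic input at width $\sigma$. The state reached from $o$ after one period is a continuous function of these durations. As $\sigma\to0$, it converges uniformly to a local diffeomorphism that takes the value $o$ at the original durations. By Brouwer degree, the mollified loop closes for durations that tend to the original ones. We obtain a smooth periodic trajectory $y$ in $\Omega$ that meets $O$, with a smooth periodic input $\bar u$ in $\U$.

Since there are no reversals, each time has a fixed neighborhood on which one linear functional of $\dot y$ is positive for all small $\sigma$. Together with uniform convergence to a simple loop, this shows that the image $\Gamma$ of $y$ is an embedded circle for small $\sigma$.

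Let $u_1,\dots,u_n$ be the inputs of the full chain and $s_1<\dots<s_{n-1}$ its switching times. Let $I=[s_0,s_*]$ begin inside its first arc and end inside its last. Let $\Phi$ be the transition matrix of $D_xF$ along the loop. Before smoothing, the vectors
\[
\dot y(s_*),\qquad\Phi(s_*,s_j)g(y(s_j))(u_j-u_{j+1}),\quad1\le j<n,
\]
span $\R^n$. Indeed, up to the flow of the last arc, they are the derivative of the endpoint with respect to the last duration and the differences of consecutive such derivatives. Spanning persists for small $\sigma$, and $\bar u(I)\subset\U_0$. Fix such a $\sigma$. The reachable subspace of the linearized system on $I$, together with $\dot y(s_*)$, then spans $\R^n$.

\emph{Step 4: Stabilization.}
The normal bundle of $\Gamma$ is orientable, hence trivial. Choose tubular coordinates $(\vartheta,\xi)$, with $\vartheta$ periodic and $\xi\in\R^{n-1}$, in which $y(t)=(t,0)$. With $u=\bar u(\vartheta)+w$, the system becomes
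\begin{align*}
\dot\vartheta&=1+O(\nrm\xi+\nrm w),\\
\dot\xi&=A(\vartheta)\xi+B_\perp(\vartheta)w+O(\nrm\xi^2+\nrm w^2).
\end{align*}
By Step 3, the periodic pair $(A,B_\perp)$ is controllable on $I$. Let $\zeta\ge0$ be smooth, periodic, and positive exactly on the interior of $I$ modulo the period. With $J=\zeta B_\perp$, the pair $(A,J)$ is also controllable on $I$.

We use the standard weighted Gramian \cite{cheng}. Let $\Psi$ be the transition matrix of $A$. For large $\nu>0$,
\[
H(t)=\int_t^\infty e^{-\nu(s-t)}\Psi(t,s)J(s)J(s)^\top\Psi(t,s)^\top ds
\]
is smooth, periodic and positive definite, and
\[
\dot H=\nu H+AH+HA^\top-JJ^\top.
\]
Set $V=\xi^\top H(\vartheta)^{-1}\xi$ and $w=-\zeta J^\top H^{-1}\xi$. The input lies in $\U$ for small $\xi$, because $w$ vanishes off $I$ and $\bar u(I)\subset\U_0$. Differentiating gives
\[
\dot V=-\nu V-\nrm{J^\top H^{-1}\xi}^2+O(\nrm\xi^3),
\]
which is negative for small $\xi\ne0$.
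\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
The states that can be steered within $\Omega$ into a given open set form an open set. By Lemma~\ref{lem:loop} and compactness, finitely many sets $O$ therefore serve all of $X_0$. Apply Lemma~\ref{lem:orbit} to each, and retain a maximal pairwise disjoint subfamily $\Gamma_1,\dots,\Gamma_l$ of the resulting sets, with functions $V_1,\dots,V_l$. Each discarded set meets a retained one. Hence every point of $X_0$ can be steered within $\Omega$ to some $\Gamma_j$.

Choose disjoint compact neighborhoods of the $\Gamma_j$ in $\Omega$ on which the conclusion of Lemma~\ref{lem:orbit} holds. Choose $r>0$ so that $V_j>3r$ on their boundaries. Let $\psi$ be smooth and nondecreasing, equal to $s-r$ for $s\le2r$, and constant for $s\ge3r$. Set $h=\alpha\psi(V_j)$ on the $j$th neighborhood and $h=\alpha\psi(3r)$ elsewhere, with $\alpha>0$ so small that $\nrm{\nabla h}\le1$. For every $\eps<\alpha r/2$, we have $\{h\le\eps\}\subset S$ and \eqref{eq:strict} holds.

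Each point of $X_0$ starts a trajectory in $\Omega$ that ends where $h=-\alpha r$. From nearby states, the same input gives a uniform clearance and ends in $\{h<-\alpha r/2\}$. A finite cover of $X_0$ now provides $T$ and $\eps$.
\end{proof}

\end{document}
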